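\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conclusion}[theorem]{Conclusion}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Reconstruction of a strong object from the pixel counts of one X-ray hologram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract. }A detector records only the integral of the intensity over each pixel. We consider one hologram in the nonlinear Fresnel model, taken at wavelength $\lambda$ and distance $d$ on an infinite array of adjacent square pixels of pitch $p$. Let the object be supported by a convex set that is symmetric in both pixel directions and narrower than $\lambda d/p-p$ in each. Suppose that the largest inscribed square parallel to the pixels has side less than $\lambda d/(2p)-2p$. Then the counts determine every object whose Fourier transform is $O(|\xi|^{-2})$, among all square integrable objects with this support. Faster power decay gives Lipschitz stability in a weak norm. If the side exceeds $\lambda d/(2p)$, uniqueness fails. The margins $p$ and $2p$ can be dropped if $p^{2}/(\lambda d)$ is irrational. In a pixel-aligned rectangle with sides less than $\lambda d/(2p)-2p$ and $\lambda d/(3p)-p$, every square integrable object is given by an explicit linear formula. No bounded linear formula exists for an aligned square with side greater than $\lambda d/(3p)$.

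\medskip
\textbf{AMS }subject classification 78A45 78A46 94A20

\section{Introduction}

In propagation based phase contrast imaging a coherent plane wave passes through a thin sample, and the transmission function is to be found from the intensity in one plane downstream. The mathematical theory usually assumes that this intensity is known at each point of an open set. Under this assumption uniqueness for compactly supported objects was proved in \cite{Mar}. For the linearized (CTF) model, Lipschitz stability was obtained in \cite{MH}, and an explicit inversion by interpolation in the Paley-Wiener space in \cite{Pal}. The effect of a finite detector was studied in \cite{Mar2}, where the pixels are explicitly left aside. Asymptotic formulas that use point values of the intensity were given in \cite{NS} for the Helmholtz equation. It is known from \cite{Go},\cite{On} that point samples of the \emph{complex field} can determine an object of bounded size even if the fringes are not resolved. An actual detector gives neither the field nor point values. It gives one count per pixel, and the averaging over the pixel is commonly analysed as a limit on resolution \cite{KH}. The averaging damps the fine fringes which carry the phase, but it does not damp the quadratic term which the CTF model neglects.

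In this paper we find how large an object can be recovered from the counts of an infinite array of square pixels. The model is not linearized and the Fresnel number is arbitrary. For symmetric convex supports and objects of mild regularity we obtain uniqueness and stability (Theorem \ref{T1}). For smaller rectangular supports and arbitrary square integrable objects we obtain a one step linear reconstruction (Theorem \ref{T2}). The first bound on the inscribed square is sharp to within two pixels, and the second is sharp for square supports (Theorem \ref{T3}). In particular the critical diameter of a disc is $\lambda d/(\sqrt{2}\,p)$, to within three pixels. Below this size the pitch puts no bound on the resolution of smooth objects, provided that the detector is large and the noise is small (Theorem \ref{T4}). To our knowledge no uniqueness theorem for integrated counts was known in the nonlinear model.

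\section{Pixel model}

All lengths are measured in units of the pitch $p$. The only parameter is the Fresnel number of one pixel,
\[
\f=\frac{p^{2}}{\lambda d}.
\]
The transmission function of a sample with refractive index $\mathbf{n}$ is
\[
1+h=\exp\Big(-i\mathbf{k}\int(1-\mathbf{n})\,\mathrm{d}z\Big),\qquad \mathbf{k}=2\pi/\lambda .
\]
We call $h$ the \textit{object}. It determines the attenuation, and the phase shift modulo $2\pi$. We assume that $h\in L_{2}(S)$, that is, $h$ is square integrable and supported by a compact set $S\subset\R^{2}$. It need not be small.

We write $\e(t)=\exp(2\pi it)$ and $\hat{h}(\xi)=\int\e(-x\cdot\xi)h(x)\,\mathrm{d}x$. In one or two variables we put $\rho(x)=\exp(i\pi\f|x|^{2})$. The Fresnel propagator is
\begin{equation}
\D h(x)=-i\f\int\rho(x-y)h(y)\,\mathrm{d}y=\rho(x)g(x),\qquad g(x)=-i\f\,\widehat{\rho h}(\f x). \label{prop}
\end{equation}
We call $g$ the \textit{envelope} of $h$. Its spectrum (the support of $\hat{g}$) lies in $-\f S$. On $L_{2}(S)$, multiplication by $\rho^{\pm1}$ acts on the Fourier side as convolution with a fixed Schwartz function. Therefore the quantities $\sup|g|/w$ and $\sup|\hat{h}|/w$ are equivalent, both for the weights $w(x)=(1+|x|)^{-s}$ and for the weight $w(x)=(1+|x_{1}|)(1+|x_{2}|)$.

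Let $e_{1},e_{2}$ be the coordinate vectors, and set
\[
A_{i}F(x)=\int_{0}^{1}F(x+te_{i})\,\mathrm{d}t,\quad \Delta_{i}F(x)=F(x+e_{i})-F(x),\quad A=A_{1}A_{2}.
\]
These operators commute with $\D$. The \textit{counts}, with the empty beam subtracted, are
\begin{equation}
J(h)(n)=A\big(|1+\D h|^{2}-1\big)(n),\qquad n\in\Z^{2}. \label{counts}
\end{equation}
If $g$ and $u$ are the envelopes of $h$ and $h'-h$, then
\begin{equation}
J(h')-J(h)=2\re A(\rho u)+2\re A(\bar{g}u)+A|u|^{2}\quad\text{on }\Z^{2}. \label{diff}
\end{equation}

For a compact set $K$, let $B(K)$ be the space of continuous functions of at most polynomial growth with spectrum in $K$. They are entire of exponential type. Convergence in $C^{\infty}$ means locally uniform convergence with all derivatives. We use the following compactness property.

\medskip
\noindent(C) \textit{Let $|u_{j}(x)|\leq C(1+|x|)^{N}$, and let each neighborhood of $K$ contain the spectrum of $u_{j}$ for large $j$. Then a subsequence converges in $C^{\infty}$ to an element of $B(K)$.}

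\medskip
\noindent It follows from the Arzel\`{a}-Ascoli theorem, since $u_{j}=u_{j}\ast\phi$ for a fixed Schwartz function $\phi$. The spectrum of a sequence on $\Z^{m}$ is a subset of $\R^{m}/\Z^{m}$. The restriction of $u\in B(K)$ to $\Z^{m}$ has spectrum in $K$ modulo $\Z^{m}$. It determines $u$ if $K$ lies in an open unit cube parallel to the axes.

For $\theta>0$ put $\nu(\theta)=1/q$ if $\theta$ is rational with denominator $q$ in lowest terms, and $\nu(\theta)=0$ if $\theta$ is irrational. Then $\nu(\theta)\leq\theta$ and $\nu(2\theta)\leq2\nu(\theta)$. The number
\[
\kappa=\nu(\f)/\f\in[0,1]
\]
will measure margins in pixels. All squares and rectangles have sides parallel to the axes unless stated otherwise.

\section{Uniqueness and stability}

\textbf{Definition.} Let $S$ be a compact convex set, symmetric about two lines parallel to the two axes. Let $\sigma(S)$ be the side of the largest square contained in $S$. We call $S$ \textit{admissible} at the Fresnel number $\f$ if

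(i) its width in the direction of each axis is less than $1/\f-\kappa$,

(ii) $\sigma(S)<1/(2\f)-2\kappa$.

\begin{theorem}
\label{T1}Let $S$ be admissible at $\f$, and let $h,h'\in L_{2}(S)$.

\textrm{(a)} If $\hat{h}(\xi)=O(|\xi|^{-2})$ and $J(h')=J(h)$, then $h'=h$.

\textrm{(b)} For any $s>2$ and $R>0$ there is a constant $C=C(S,\f,s,R)$ such that the bound
\begin{equation}
|\hat{h}(\xi)|\leq R(1+|\xi|)^{-s} \label{class}
\end{equation}
implies
\begin{equation}
\sup_{\xi}\frac{|\widehat{h'}(\xi)-\hat{h}(\xi)|}{(1+|\xi_{1}|)(1+|\xi_{2}|)}\leq C\sup_{n}|J(h')(n)-J(h)(n)|. \label{stab}
\end{equation}
\end{theorem}

\textbf{Remark.} No regularity and no bound is assumed for $h'$. The condition in (a) holds if the second derivatives of $h$ are measures. It also holds for a homogeneous ball of any optical thickness. In that case $h$ is a combination of $(r^{2}-|y|^{2})_{+}^{1/2}$ and $(r^{2}-|y|^{2})_{+}$ with smooth coefficients.

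The proof uses the remote pixels, where the fringes are not resolved. There the integral of $\rho u$ over a pixel is given, to leading order, by the values at the four corners. We need three lemmas, which are proved in the next two sections. Below $K$ denotes any translate of $\f S$ with $S$ admissible. By symmetry, $-\f S$ is such a translate.

\begin{lemma}
\label{L1}If $u\in B(K)$ and $\re\Delta_{1}\Delta_{2}(\rho u)=0$ on $\Z^{2}$, then $u=0$.
\end{lemma}

\begin{lemma}
\label{L2}Let $u\in B(K)$, $u\neq0$. There are numbers $c_{j}>0$ and points $m_{j}\in\Z^{2}$ with
\[
m_{j,1}\rightarrow+\infty,\quad m_{j,2}\rightarrow+\infty,\quad m_{j,2}/m_{j,1}\rightarrow0,
\]
such that $c_{j}u(m_{j}+\cdot)$ converges in $C^{\infty}$ to a bounded nonzero element of $B(K)$.
\end{lemma}

\begin{lemma}
\label{L3}Let $T_{i}\in\{A_{i},\Delta_{i}\}$ for $i=1,2$, and let $m_{j}\in\Z^{2}$. Suppose that for each $i$ either $m_{j,i}=0$ for all $j$, or $|m_{j,i}|\rightarrow\infty$. Put $T_{i}'=T_{i}$ in the first case and $T_{i}'=\Delta_{i}$ in the second, and set
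\[
W_{j}=\prod_{i:\,T_{i}'\neq T_{i}}2\pi\f\,|m_{j,i}| .
\]
If $u_{j}(m_{j}+\cdot)\rightarrow v$ in $C^{\infty}$, then along a subsequence
\[
W_{j}\,T_{1}T_{2}(\rho u_{j})(m_{j}+n)\rightarrow T_{1}'T_{2}'(\rho v^{\ast})(n),\qquad n\in\Z^{2}.
\]
Here $v^{\ast}(x)=\zeta\,\e(\beta\cdot x)v(x)$ for some $\beta\in\R^{2}$ and $|\zeta|=1$. If all $m_{j}=0$, then $v^{\ast}=v$.
\end{lemma}

They give the following statement.

\begin{lemma}
\label{L4}Let $T_{i}\in\{A_{i},\Delta_{i}\}$ and $t\geq0$, and let $g$ be continuous with $g(x)=O(|x|^{-2})$. If $u\in B(K)$ and
\begin{equation}
\re T_{1}T_{2}(\rho u)+\re A(\bar{g}u)+tA|u|^{2}=0\quad\text{on }\Z^{2}, \label{gen}
\end{equation}
then $u=0$.
\end{lemma}

\textit{Proof. }Suppose $u\neq0$. Take $c_{j},m_{j}$ from Lemma \ref{L2}, so that $v_{j}=c_{j}u(m_{j}+\cdot)\rightarrow v$. Apply Lemma \ref{L3} to $u_{j}=c_{j}u$. We have $W_{j}=O(m_{j,1}m_{j,2})=o(|m_{j}|^{2})$.

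Multiply (\ref{gen}) at the point $m_{j}+n$ by $c_{j}W_{j}$. The first term tends to $\re\Delta_{1}\Delta_{2}(\rho v^{\ast})(n)$. The second is $O(W_{j}|m_{j}|^{-2})$ and tends to zero. The third equals $t_{j}A|v_{j}|^{2}(n)$, where $t_{j}=tW_{j}/c_{j}$. Since $v$ is analytic and nonzero, $A|v|^{2}(0)>0$. The equation for $n=0$ therefore shows that $t_{j}$ has a finite limit $t^{\ast}\geq0$. We obtain
\begin{equation}
\re\Delta_{1}\Delta_{2}(\rho v^{\ast})+t^{\ast}A|v^{\ast}|^{2}=0\quad\text{on }\Z^{2}, \label{lim}
\end{equation}
where $v^{\ast}\in B(K+\beta)$ is bounded and nonzero.

If $t^{\ast}=0$, this contradicts Lemma \ref{L1}. Let $t^{\ast}>0$, and sum (\ref{lim}) over $-N\leq n_{1},n_{2}<N$. The first term telescopes, and so
\[
t^{\ast}\int_{[-N,N]^{2}}|v^{\ast}|^{2}\,\mathrm{d}x\leq\sum_{\pm,\pm}|v^{\ast}(\pm N,\pm N)| .
\]
The right side is bounded, hence $v^{\ast}\in L_{2}$. A square integrable function with compact spectrum tends to zero at infinity. The right side thus tends to zero and $v^{\ast}=0$, which is again a contradiction. $\square$

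\medskip
\textit{Proof of Theorem \ref{T1}. }Part (a) follows from (\ref{diff}) and Lemma \ref{L4} with $T_{i}=A_{i}$ and $t=1/2$.

Suppose that (b) fails, and put $w(x)=(1+|x_{1}|)(1+|x_{2}|)$. Then there are pairs $h_{j},h_{j}'$ such that the envelopes $g_{j}$ of $h_{j}$ and $u_{j}$ of $h_{j}'-h_{j}$ satisfy
\[
|g_{j}(x)|\leq R'(1+|x|)^{-s},\quad M_{j}:=\sup|u_{j}|/w>0,\quad \sup|J(h_{j}')-J(h_{j})|=o(M_{j}).
\]
Choose $x_{j}$ with $|u_{j}(x_{j})|\geq M_{j}w(x_{j})/2$. Passing to a subsequence, we may assume that each coordinate $x_{j,i}$ either converges or tends to infinity in modulus. Let $m_{j,i}$ be zero in the first case and a nearest integer to $x_{j,i}$ in the second. Define $W_{j}$ and $T_{i}'$ as in Lemma \ref{L3} with $T_{i}=A_{i}$. The three numbers $W_{j}$, $w(m_{j})$, $w(x_{j})$ are comparable. Put
\[
v_{j}=u_{j}(m_{j}+\cdot)/(M_{j}W_{j}).
\]
Since $w(m+x)\leq w(m)w(x)$, we have $|v_{j}|\leq Cw$. Also $|v_{j}(x_{j}-m_{j})|$ is bounded below, and the points $x_{j}-m_{j}$ are bounded. By (C) we may assume that $v_{j}\rightarrow v\neq0$, with $v\in B(-\f S)$.

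Divide (\ref{diff}) at the point $m_{j}+n$ by $2M_{j}$. The left side tends to zero. By Lemma \ref{L3} the first term on the right tends to $\re T_{1}'T_{2}'(\rho v^{\ast})(n)$. The second term is
\[
W_{j}\re A\big(\overline{g_{j}(m_{j}+\cdot)}\,v_{j}\big)(n).
\]
If $|m_{j}|\rightarrow\infty$, it is $O(|m_{j}|^{2-s})$, and we put $g=0$. If all $m_{j}=0$, then $W_{j}=1$ and $v^{\ast}=v$, and we let $g$ be a limit of a subsequence of $g_{j}$ given by (C). In both cases the second term tends to $\re A(\bar{g}v^{\ast})(n)$ with $g=O(|x|^{-2})$.

The third term is $\frac{1}{2}M_{j}W_{j}^{2}A|v_{j}|^{2}(n)$. As in the previous proof, its coefficient has a finite limit $t\geq0$. Thus $v^{\ast}$ satisfies an equation of the form (\ref{gen}). Lemma \ref{L4} gives $v^{\ast}=0$, a contradiction. $\square$

\section{Sampling of chirped sequences}

We use Beurling's sampling theorem in the following form.

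\begin{lemma}
\label{B}\cite{Be},\cite{OU} Let $I$ be a closed arc of $\R/\Z$, and let $\Lambda\subset\Z$ have lower uniform density greater than $|I|$. Then $\Vert v\Vert_{l_{2}(\Z)}\leq C\Vert v\Vert_{l_{2}(\Lambda)}$ for all $v\in l_{2}(\Z)$ with spectrum in $I$.
\end{lemma}

It will be applied to the sets $\{k\in\Z:y+\theta k\notin I'\}$, where $I'$ is a closed arc. Such a set has uniform density at least
\begin{equation}
1-|I'|-\nu(\theta). \label{dens}
\end{equation}
This follows from equidistribution if $\theta$ is irrational, and from periodicity otherwise. The sets are simple quasicrystals, and the exchange of support and spectrum below is close in spirit to the duality of \cite{MM}.

Fix $\theta>0$ and put $c(n)=\exp(i\pi\theta|n|^{2})$ on $\Z^{m}$. For small $\varepsilon>0$, let $\chi$ be a real rapidly decreasing sequence with $\chi(0)=1$ and spectrum in $[-\varepsilon,\varepsilon]^{m}$. For $a\in l_{2}(\Z^{m})$ and $y\in\R^{m}/\Z^{m}$ define
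\[
U_{y}a(k)=\sum_{n}a(k+n)\,c(n)\chi(n)\,\e(-n\cdot y).
\]
Since $c(k+n)=c(k)c(n)\e(\theta k\cdot n)$, we also have
\[
U_{y}a(k)=\overline{c(k)}\sum_{n}(ca)(k+n)\,\chi(n)\,\e\big(-n\cdot(y+\theta k)\big).
\]
The first formula, the second formula and Parseval's identity give, in this order:

(U1) the spectrum of $U_{y}a$ is contained in that of $a$;

(U2) $U_{y}a(k)=0$ unless $y+\theta k\in\operatorname{spec}(ca)+[-\varepsilon,\varepsilon]^{m}$;

(U3) $\int\Vert U_{y}a\Vert^{2}\,\mathrm{d}y=\Vert\chi\Vert^{2}\Vert a\Vert^{2}$.

Let $|t|_{\ast}$ denote the distance from $t$ to the nearest integer.

\begin{lemma}
\label{P}Let $\alpha_{1},\alpha_{2}\geq0$ with $\alpha_{1}+\alpha_{2}=1$, and put $[\xi]=\alpha_{1}|\xi_{1}|_{\ast}+\alpha_{2}|\xi_{2}|_{\ast}$. Let $a$ be a sequence of polynomial growth on $\Z^{2}$ with spectrum in $\{\xi:[\xi-\xi^{0}]\leq\gamma\}$, where $\gamma<(1-\nu(2\f))/4$. If $\re(\rho a)=0$, then $a=0$.
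\end{lemma}

\textit{Proof. }Put $\theta=2\f$ and $\tau=(1-\nu(\theta))/2$, so that $2\gamma<\tau$. Suppose $a\neq0$. After multiplication by a translate of $\chi$, we may assume that $a$ is nonzero and rapidly decreasing. This keeps the equation and increases $\gamma$ by $\varepsilon$.

The equation reads $ca=-\bar{a}$. By (U3), $U_{y}a\neq0$ for some $y$. Put $v(k)=\e(-\xi^{0}\cdot k)U_{y}a(k)$. We rename $y+\xi^{0}$ as $y$ and increase $\gamma$ by $\varepsilon$ once more, keeping $2\gamma<\tau$. By (U1) and (U2), $v$ is a nonzero rapidly decreasing sequence with
\begin{equation}
\operatorname{spec}v\subset\{\xi:[\xi]\leq\gamma\},\qquad\operatorname{supp}v\subset\{k:[y+\theta k]\leq\gamma\}. \label{two}
\end{equation}
Lemma \ref{B} and (\ref{dens}) give the following fact in one variable.

\medskip
\noindent($\ast$) \textit{A sequence in $l_{2}(\Z)$ with spectrum in $\{|\xi|_{\ast}\leq r\}$ and support in $\{k:|y_{0}+\theta k|_{\ast}\leq r'\}$ is zero if $r+r'<\tau$.}

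\medskip
\noindent This is also true, trivially, if $r$ or $r'$ is negative. By symmetry we may assume $\alpha_{2}>0$. Let $r>0$ be the maximum of $|\xi_{1}|_{\ast}$ on the spectrum of $v$. Take $\eta>0$ with $2\gamma+2\eta<\tau$, and put $r'=\tau-r-\eta$.

Consider a row $v(\cdot,k_{2})$ with $\alpha_{2}|y_{2}+\theta k_{2}|_{\ast}>\gamma-\alpha_{1}r'$. By (\ref{two}) it is supported in $\{|y_{1}+\theta k_{1}|_{\ast}\leq r'\}$, and by ($\ast$) it vanishes. Hence $v$ is supported where
\[
|y_{2}+\theta k_{2}|_{\ast}\leq r_{2}':=(\gamma-\alpha_{1}r')/\alpha_{2}.
\]
Now take the Fourier transform in $k_{1}$ at a point $\xi_{1}$ with $|\xi_{1}|_{\ast}>r-\eta$. The result is a sequence in $k_{2}$ supported in the set just found. By (\ref{two}) its spectrum lies in
\[
|\xi_{2}|_{\ast}\leq r_{2}:=(\gamma-\alpha_{1}(r-\eta))/\alpha_{2}.
\]
We have
\[
r_{2}+r_{2}'=(2\gamma-\alpha_{1}\tau+2\alpha_{1}\eta)/\alpha_{2}<\tau ,
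\]
so this sequence vanishes by ($\ast$). This contradicts the definition of $r$. $\square$

\medskip
\textit{Proof of Lemma \ref{L1}. }Write $\nu=\nu(\f)$, and let $\xi^{0}$ be the center of $K$. By (i), the widths of $K$ are less than $1-\nu$. By (ii) and symmetry, the point $\xi^{0}+(1/4-\nu,1/4-\nu)$ is not in $K$. Separate it from $K$ by a line and use the symmetry again. We get $\alpha_{1},\alpha_{2}\geq0$ with sum $1$, and $\gamma_{0}<1/4-\nu$, such that
\[
\alpha_{1}|\xi_{1}-\xi_{1}^{0}|+\alpha_{2}|\xi_{2}-\xi_{2}^{0}|\leq\gamma_{0}\quad\text{on }K.
\]
Choose an integer $l\geq1$ such that $l\f\equiv\eta\pmod 1$, where $\eta=\nu$ if $\f$ is rational, and $\eta>0$ is sufficiently small if $\f$ is irrational. In both cases the set $K'=K+[0,\eta]^{2}$ has widths less than $1$. It satisfies the last inequality, about its own center, with the constant
\[
\gamma=\gamma_{0}+\eta/2<1/4-\nu/2\leq(1-\nu(2\f))/4 .
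\]

Sum the equation $\re\Delta_{1}\Delta_{2}(\rho u)=0$ over a block of $l\times l$ lattice points. For $n\in\Z^{2}$ and $\omega\in\{0,1\}^{2}$ we have $\rho(n+l\omega)=\rho(n)\rho(l\omega)\e(\eta\,\omega\cdot n)$. The summed equation therefore reads $\re(\rho\tilde{u})=0$ on $\Z^{2}$, where
\[
\tilde{u}(x)=\sum_{\omega\in\{0,1\}^{2}}(-1)^{\omega_{1}+\omega_{2}}\rho(l\omega)\,\e(\eta\,\omega\cdot x)\,u(x+l\omega)\in B(K').
\]
By Lemma \ref{P}, $\tilde{u}=0$ on $\Z^{2}$. Since the widths of $K'$ are less than $1$, $\tilde{u}=0$ everywhere.

Suppose $u\neq0$, and take a point of its spectrum where $\xi_{1}+\xi_{2}$ is minimal. Since $\eta>0$, the three terms with $\omega\neq0$ have no spectrum near this point. So the point belongs to the spectrum of $\tilde{u}$, which is impossible. $\square$

\section{Limits at infinity}

Limits of translates were introduced into sampling theory by Beurling \cite{Be}. Here the function tends to zero, possibly almost exponentially, so the translates must be renormalized. We use the classical fact that
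\begin{equation}
\int_{\R}\frac{\big|\log|F(t)|\big|}{1+t^{2}}\,\mathrm{d}t<\infty \label{log}
\end{equation}
for any nonzero entire function $F$ of exponential type with polynomial growth on the real line \cite[Ch.~III]{Ko}.

\medskip
\textit{Proof of Lemma \ref{L2}. }We may assume that $|u(x)|\leq(1+|x|)^{N}$. Let $\omega$ be a unit vector such that $u(t\omega)\not\equiv0$. Such vectors are dense, since $u$ is analytic. Put $L(t)=\big|\log|u(t\omega)|\big|+\log t$. By (\ref{log}), $\int_{2}^{\infty}L(t)t^{-2}\mathrm{d}t<\infty$. Hence $L(t)=o(t/\log t)$ along some sequence $t\rightarrow\infty$. Along this sequence put $\varepsilon=(L(t)/(t\log t))^{1/2}$. Then
\[
\varepsilon\log t\rightarrow0,\qquad L(t)=o(\varepsilon t),\qquad\varepsilon t\rightarrow\infty .
\]
Let $x$ be a point where $|u(x)|\exp(-\varepsilon|x-t\omega|)$ attains its maximum, and let $r=|x-t\omega|$. Then $|u(x)|\geq|u(t\omega)|\exp(\varepsilon r)$, which yields
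\[
\varepsilon r\leq L(t)+N\log(1+t)+Nr/t .
\]
Therefore $r=o(t)$. The function $v(z)=u(x+z)/|u(x)|$ satisfies $|v(0)|=1$, and for large $t$
\begin{equation}
|v(z)|\leq\exp(\varepsilon|z|),\qquad|v(z)|\leq\exp(t)\,(1+|z|)^{N},\qquad z\in\R^{2}. \label{vv}
\end{equation}
The first bound comes from maximality. The second comes from $|u(x)|\geq\exp(-L(t))$.

Now take such vectors $\omega_{j}\rightarrow(1,0)$ with positive coordinates. For each $j$ choose $t_{j}$ in the corresponding sequence so large that (\ref{vv}) holds and
\[
\varepsilon_{j}\log t_{j}<1/j,\qquad t_{j}\omega_{j,2}>j,\qquad|x_{j}-t_{j}\omega_{j}|<t_{j}\omega_{j,2}/2 .
\]
Then both coordinates of $x_{j}$ tend to $+\infty$, and $x_{j,2}/x_{j,1}\rightarrow0$.

It remains to show that the functions $v_{j}$ have a limit with spectrum in $K$. We use the classical multiplier
\[
\mu_{j}(z)=\prod_{i=1}^{2}\ \prod_{1\leq k\leq t_{j}}\frac{\sin(4\varepsilon_{j}z_{i}/k)}{4\varepsilon_{j}z_{i}/k}.
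\]
Its spectrum lies in a disc about the origin of radius $O(\varepsilon_{j}\log t_{j})$, and this radius tends to zero. Since $\sum k^{-2}<\infty$, we have $\mu_{j}\rightarrow1$ locally uniformly in $\mathbb{C}^{2}$.

For real $z$ all factors are bounded by $1$. Take $i$ with $|z_{i}|\geq|z|/\sqrt{2}$. Each factor with this $i$ and with $k\leq\varepsilon_{j}|z|$ is bounded by $\sqrt{2}/4<\exp(-1)$. Hence
\[
|\mu_{j}(z)|\leq\exp\big(1-\min(\varepsilon_{j}|z|,t_{j})\big),
\]
and (\ref{vv}) gives $|\mu_{j}v_{j}|\leq3(1+|z|)^{N}$. By (C), a subsequence of $\mu_{j}v_{j}$ converges in $C^{\infty}$ to some $v\in B(K)$. Then $v_{j}\rightarrow v$ as well. We have $|v(0)|=1$, and $|v|\leq1$ by the first bound in (\ref{vv}).

Finally, let $m_{j}$ be a lattice point nearest to $x_{j}$, put $c_{j}=1/|u(x_{j})|$, and pass to a subsequence along which $m_{j}-x_{j}$ converges. $\square$

\medskip
\textit{Proof of Lemma \ref{L3}. }We have
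\[
(\rho u_{j})(m_{j}+x)=\rho(m_{j})\,\e(\f m_{j}\cdot x)F_{j}(x),\qquad F_{j}=\rho\cdot u_{j}(m_{j}+\cdot)\rightarrow\rho v .
\]
In each variable with $T_{i}'\neq T_{i}$ apply the identity
\[
2\pi\sqrt{-1}\,\lambda\,A_{i}\big(\e(\lambda x_{i})F\big)=\Delta_{i}\big(\e(\lambda x_{i})F\big)-A_{i}\big(\e(\lambda x_{i})\partial_{i}F\big),\qquad\lambda=\f m_{j,i}.
\]
Every resulting term that contains a derivative of $F_{j}$ is an oscillatory integral with $|\lambda|\rightarrow\infty$. Since $F_{j}$ converges in $C^{\infty}$, it tends to zero by the Riemann-Lebesgue lemma. The remaining term is
\[
\zeta_{j}\,T_{1}'T_{2}'\big(\e(\f m_{j}\cdot x)F_{j}\big)(n),\qquad|\zeta_{j}|=1 .
\]
In this term each variable with $|m_{j,i}|\rightarrow\infty$ takes only integer values. Choose a subsequence along which $\zeta_{j}\rightarrow\zeta$ and $\f m_{j}\rightarrow\beta$ modulo $\Z^{2}$, with $\beta_{i}=0$ if $m_{j,i}=0$. The assertion follows. $\square$

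\section{One step reconstruction}

Now the object is an arbitrary element of $L_{2}(S)$, where $S$ is a rectangle with sides $b_{1},b_{2}$. The average $Ah$ is supported by the rectangle $Y_{1}\times Y_{2}=S-[0,1]^{2}$, whose sides are $b_{i}+1$. Define closed subspaces of $l_{2}(\Z)$ by
\begin{gather*}
V_{i}=\{\rho a:\operatorname{spec}a\subset-\f Y_{i}\},\quad i=1,2,\\
V_{1}'=\{\bar{v}:v\in V_{1}\},\qquad V_{2}'=\{v:\operatorname{spec}v\subset[-\f b_{2},\f b_{2}]\}.
\end{gather*}
Let $P_{i},P_{i}'$ be the orthogonal projections onto $V_{i},V_{i}'$. Each is convolution with a cardinal sine kernel, conjugated by $\rho$, $\bar{\rho}$ or $1$. Put
\begin{equation}
E_{i}=\sum_{k=0}^{\infty}(P_{i}P_{i}')^{k}P_{i}(1-P_{i}'). \label{E}
\end{equation}
This is the classical series of alternating projections. Iterations with a support constraint are used against the twin image in \cite{KPJ}.

\begin{theorem}
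\label{T2}Let $\f(2b_{1}+4)<1$ and $\f(3b_{2}+2)<1$. Then $\Vert P_{i}P_{i}'\Vert<1$ for $i=1,2$. For every $h\in L_{2}(S)$,
\begin{equation}
Ah(y)=i\f\sum_{n\in\Z^{2}}\big((E_{1}\otimes E_{2})J(h)\big)(n)\,\overline{\rho(n-y)},\qquad y\in Y_{1}\times Y_{2}, \label{rec}
\end{equation}
with convergence in $L_{2}$, and
\begin{equation}
h(y)=\sum_{k_{1},k_{2}\geq0}\partial_{1}\partial_{2}Ah(y+k) \label{dec}
\end{equation}
in the sense of distributions. For all $h,h'\in L_{2}(S)$,
\[
\Vert Ah'-Ah\Vert_{L_{2}}\leq\Vert E_{1}\Vert\,\Vert E_{2}\Vert\,\Vert J(h')-J(h)\Vert_{l_{2}} .
\]
\end{theorem}

\textbf{Remark.} The reconstruction is linear in the counts, although the counts are not linear in $h$. The operator $E_{1}$ acts along the rows and removes the twin image. The operator $E_{2}$ acts along the columns and removes the quadratic term.

\begin{lemma}
\label{A}Let $I,I'$ be closed arcs and $c(n)=\exp(i\pi\theta n^{2})$, $\theta>0$. Let $V$ be the space of $a\in l_{2}(\Z)$ with $\operatorname{spec}a\subset I$, and $V'$ the space of $a\in l_{2}(\Z)$ with $\operatorname{spec}(ca)\subset I'$. Let $P,P'$ be the orthogonal projections onto them.

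\textrm{(a)} If $|I|+|I'|<1-\nu(\theta)$, then $\Vert PP'\Vert<1$.

\textrm{(b)} If $|I|+|I'|>1$, then $V\cap V'$ contains a nonzero rapidly decreasing sequence.
\end{lemma}

\textit{Proof. }(a) Choose $\varepsilon$ with $|I|+|I'|+4\varepsilon<1-\nu(\theta)$. For $a\in V$ put $b=a-P'a$. By (\ref{dens}), the set
\[
\Lambda=\{k:y_{0}+\theta k\notin I'+[-2\varepsilon,2\varepsilon]\}
\]
has density greater than $|I|$. If $|y-y_{0}|_{\ast}\leq\varepsilon$, then $U_{y}P'a=0$ on $\Lambda$ by (U2). By (U1) and Lemma \ref{B},
\[
\Vert U_{y}a\Vert\leq C\Vert U_{y}a\Vert_{l_{2}(\Lambda)}\leq C\Vert U_{y}b\Vert .
\]
Finitely many points $y_{0}$ suffice to cover all $y$, so $C$ can be taken independent of $y$. Integration and (U3) give $\Vert a\Vert\leq C\Vert b\Vert$. This means $\Vert P'a\Vert^{2}\leq(1-C^{-2})\Vert a\Vert^{2}$.

(b) Shorten both arcs by $2\varepsilon$ at each end, and call the results $I_{0},I_{0}'$. For small $\varepsilon$ we still have $|I_{0}|+|I_{0}'|>1$.

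If $\theta$ is rational, then $c$ has a period $T$. Multiplication by $c$ is an automorphism of the $T$-dimensional space spanned by the sequences $\e((\xi+l/T)n)$, $0\leq l<T$. The conditions $\operatorname{spec}a\subset I_{0}$ and $\operatorname{spec}(ca)\subset I_{0}'$ define two subspaces of this space. The means of their dimensions over $\xi$ are $T|I_{0}|$ and $T|I_{0}'|$. So for some $\xi$ they contain a common nonzero sequence, whose modulus is periodic.

If $\theta$ is irrational, take such sequences $a_{j}$ for rational $\theta_{j}\rightarrow\theta$, normalized by $a_{j}(n_{j})=\max|a_{j}|=1$. Along a subsequence, $a_{j}(\cdot+n_{j})$ converges pointwise to a bounded sequence $b\neq0$, and $\theta_{j}n_{j}\rightarrow\beta$ modulo $1$. Then $\operatorname{spec}b\subset I_{0}$ and $\operatorname{spec}(cb)\subset I_{0}'-\beta$. Choose an integer $l$ with $|\theta l-\beta|_{\ast}<\varepsilon$ and put $a=b(\cdot-l)$. Then $\operatorname{spec}a\subset I_{0}$, and $\operatorname{spec}(ca)\subset I_{0}'-\beta+\theta l\subset I_{0}'+[-\varepsilon,\varepsilon]$.

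In both cases it remains to multiply by a suitable translate of $\chi$. $\square$

\medskip
\textit{Proof of Theorem \ref{T2}. }Multiplication by $\bar{\rho}$ takes the pair $V_{1},V_{1}'$ to the pair of Lemma \ref{A} with $\theta=2\f$ and $|I|=|I'|=\f(b_{1}+1)$. It takes $V_{2},V_{2}'$ to the pair with $\theta=\f$, $|I|=\f(b_{2}+1)$ and $|I'|=2\f b_{2}$. Since $\nu(\theta)\leq\theta$, part (a) of the lemma applies in both cases. So (\ref{E}) converges in norm.

Clearly $E_{i}=0$ on $V_{i}'$. For $v\in V_{i}$ we have $P_{i}(1-P_{i}')v=(1-P_{i}P_{i}')v$, and hence $E_{i}v=v$.

Let $g$ be the envelope of $h$. By (\ref{counts}), $J(h)=X+\bar{X}+Q$, where $X$ and $Q$ are the restrictions of $\D Ah$ and $A|g|^{2}$ to $\Z^{2}$. By (\ref{prop}), $X\in V_{1}\otimes V_{2}$ and $\bar{X}\in V_{1}'\otimes l_{2}$. The function $|g|^{2}$ is square integrable with spectrum in $\f(S-S)$, so $Q\in l_{2}\otimes V_{2}'$. Therefore
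\[
(E_{1}\otimes E_{2})J(h)=X .
\]
By (\ref{prop}), $\overline{\rho(n)}X(n)=-i\f\,\widehat{\rho Ah}(\f n)$. The sides of $Y_{1}\times Y_{2}$ are less than $1/\f$. The Fourier series of $\rho Ah$ with period $1/\f$ now gives (\ref{rec}), and Parseval's identity gives $\Vert Ah\Vert=\Vert X\Vert$. The estimate follows by linearity. Finally $\partial_{1}\partial_{2}Ah=\Delta_{1}\Delta_{2}h$, and (\ref{dec}) is a locally finite telescoping sum. $\square$

\section{Large supports}

\begin{theorem}
\label{T3}Let $\f>0$ be arbitrary, and let $S$ contain a square with side $b$.

\textrm{(a)} If $b>1/(2\f)$, there is a smooth $h\neq0$ supported by $S$ such that $J(th)=J(-th)$ for all real $t$.

\textrm{(b)} If $b>1/(3\f)$, there is no bounded real-linear operator $L:l_{2}(\Z^{2};\R)\rightarrow L_{2}(\R^{2})$ such that $LJ(h)=Ah$ for all smooth $h$ supported by $S$.
\end{theorem}

\textit{Proof. }We may assume that $S$ is the square $S_{1}\times S_{2}$, and, by decreasing $b$, that $\f b<1$ in (a) and $\f b<1/2$ in (b). Put $I_{i}=-\f S_{i}$. Write $\D=\D_{1}\otimes\D_{1}$, where $\D_{1}$ is the propagator in one variable.

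A rapidly decreasing sequence $a$ with spectrum in $I_{i}$ extends to a Schwartz function with spectrum in $I_{i}$. Hence $\rho a=\D_{1}v$ on $\Z$ for some smooth $v$ supported by $S_{i}$. Given nonzero sequences $a_{1},a_{2}$ of this kind, let $v_{1},v_{2}$ be the corresponding functions and put $h_{0}=v_{1}'\otimes v_{2}'\neq0$. Then
\begin{equation}
A\D h_{0}=\Delta_{1}\Delta_{2}(\rho a_{1}\otimes\rho a_{2})\quad\text{on }\Z^{2}. \label{ten}
\end{equation}

(a) Apply Lemma \ref{A}(b) with $\theta=2\f$, $I=I_{i}$ and $I'=-I_{i}$. It gives $a\neq0$ such that both $a$ and $\tilde{a}=\overline{\rho^{2}a}$ have spectrum in $I_{i}$. Since $\rho\tilde{a}=\overline{\rho a}$, the sequences $\rho(a+\tilde{a})$ and $i\rho(a-\tilde{a})$ are real, and they are not both zero. So $a_{1},a_{2}$ can be chosen with $\rho a_{1}$ and $\rho a_{2}$ real. For $h=ih_{0}$, formula (\ref{ten}) gives
\[
J(th)-J(-th)=4t\re A\D h=0 .
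\]

(b) Suppose that $L$ exists. Compare the powers of $t$ in $LJ(th)=tAh$ and polarize. We get
\[
L(2\re A\D h)=Ah,\qquad L\big(\re A(g\overline{g'})\big)=0
\]
for all smooth $h$ supported by $S$ and all envelopes $g,g'$ of such objects.

Let a real sequence $\phi\in l_{2}$ be orthogonal to all the sequences $\re A(g\overline{g'})$. Replacing $g$ by $ig$, we see that it is orthogonal to all $A(g\overline{g'})$. The Fourier transforms $\hat{g},\widehat{g'}$ are arbitrary smooth functions supported by $I_{1}\times I_{2}$, and the symbol of $A$ is nonzero almost everywhere. Hence $\hat{\phi}=0$ almost everywhere on $[-\f b,\f b]^{2}$. It follows that $L$ vanishes on all real sequences with spectrum in this square.

Now apply Lemma \ref{A}(b) with $\theta=\f$, $I=I_{i}$ and $I'=[-\f b,\f b]$. This is possible since $3\f b>1$. It gives $a_{1},a_{2}$ such that $\rho a_{1},\rho a_{2}$ have spectrum in $I'$. By (\ref{ten}), $\re A\D h_{0}$ has spectrum in $I'\times I'$. Therefore $Ah_{0}=0$, and $h_{0}=0$ by (\ref{dec}). This is a contradiction. $\square$

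\medskip
\textbf{Remark.} The objects in (a) can be taken arbitrarily weak. No sign condition on their attenuation is imposed.

\medskip
\textbf{Case} of a square with side $b$

Theorem \ref{T1} applies for $b<1/(2\f)-2\kappa$, and uniqueness fails for $b>1/(2\f)$. The linear formula holds for $2\leq b<1/(3\f)-2/3$, and no bounded linear formula exists for $b>1/(3\f)$.

\medskip
\textbf{Case} of a disc with diameter $b$

Here $\sigma=b/\sqrt{2}$, and (i) follows from (ii). For example, at $\f=10^{-3}$ a disc of $704$ pixels in diameter is admissible, while uniqueness fails for $708$ pixels.

\medskip
\textbf{Case} of a square turned by $45^{\circ}$, with diagonal $b$

Here $\sigma=b/2$, and the set is admissible for $b<1/\f-4\kappa$. For irrational $\f$ its area $|S|$ can be arbitrarily close to $1/(2\f^{2})$. The envelope has $\f^{2}|S|$ complex degrees of freedom per pixel. So in this case there is almost one real unknown for each count.

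\begin{conclusion}
Consider objects with $\hat{h}=O(|\xi|^{-2})$ supported by a given disc. In physical units, the counts determine all of them if the diameter is less than $\lambda d/(\sqrt{2}\,p)-3p$, and do not if it is greater than $\lambda d/(\sqrt{2}\,p)$. For irrational $p^{2}/(\lambda d)$ the term $3p$ can be omitted.
\end{conclusion}

\section{Convergence and truncation error}

The series (\ref{E}) converges geometrically. If $\gamma=\Vert P_{i}P_{i}'\Vert$, its remainder after $N$ terms has norm at most $\gamma^{N}/(1-\gamma)$. Truncation of the detector is controlled by the following estimate.

\begin{theorem}
\label{T4}Let $S$ be admissible at $\f$, and let both $h,h'\in L_{2}(S)$ satisfy (\ref{class}) with $s>2$. Let $N\geq1$, and suppose that $|J(h')(n)-J(h)(n)|\leq\varepsilon$ for $|n|\leq N$. Then
\[
\Vert h'-h\Vert_{L_{2}}\leq C\,(\varepsilon+N^{-s})^{(s-1)/(s+2)},\qquad C=C(S,\f,s,R).
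\]
\end{theorem}

\textit{Proof. }By (\ref{class}) and (\ref{counts}), the counts of both objects are $O((1+|n|)^{-s})$. So the right side of (\ref{stab}) is at most $C\eta$, where $\eta=\varepsilon+N^{-s}$. Therefore
\[
|\widehat{h'}(\xi)-\hat{h}(\xi)|\leq C\min\big(\eta(1+|\xi|)^{2},\ (1+|\xi|)^{-s}\big).
\]
Integrate the square of this bound, splitting the integral at $1+|\xi|=\eta^{-1/(s+2)}$. $\square$

\medskip
Thus the error tends to zero at a fixed pitch as the detector grows and the noise decreases. The constants in Theorems \ref{T1}, \ref{T2} and \ref{T4} are not estimated here. The known bounds for the linearized model with a continuous detector grow exponentially with the Fresnel number of the support \cite{MH}, and nothing better is claimed. We do not know whether the decay condition in Theorem \ref{T1}(a) can be dropped for admissible sets not covered by Theorem \ref{T2}.

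\end{document}
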